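\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts, amssymb, amsmath, enumerate, fullpage}

\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{\bar\kappa}
\newcommand{\Mh}{\widehat M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the true convergence rate of the block Gaussian Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Gaussian Kaczmarz method solves a linear system by projecting onto the solution sets of independent Gaussian sketches. The convergence bound of Rebrova and Needell and its later refinements estimate the progress of a single step. No such argument can give more than the factor $(1-\mu)^k$ after $k$ steps, where $\mu$ is the smallest eigenvalue of the expected projection.

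We show that the method is faster. If an averaged tail condition number $\kb$ of the matrix exceeds one, then $\mu$ can be replaced by $2\kb\mu/(\kb+1)$, at the price of a constant prefactor. The multiplier $2\kb/(\kb+1)$ is asymptotically best possible for every value of $\kb$. We also determine the logarithm of the normalized mean squared error up to a relative error $O(1/r)$, simultaneously for all iteration counts and starting points. Here $r$ is an explicit effective rank, and the order $1/r$ is optimal. For inconsistent systems we obtain a convergence horizon that stays bounded when the smallest singular value tends to zero.
\end{abstract}

\maketitle

\section{Introduction}
This paper asks how fast the block Gaussian Kaczmarz method converges over many iterations. We first recall how methods of this type are usually analyzed, and what that analysis loses.

\subsection{Randomized Kaczmarz and one-step estimates}
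Let $A$ be an $m\times n$ matrix of full column rank, and let $x_*$ solve the system $Ax=b$. The Kaczmarz method \cite{Kaz} approaches $x_*$ by enforcing one equation at a time through an orthogonal projection. Strohmer and Vershynin \cite{StrVer} proved that sampling the equations proportionally to the squared row norms gives
\[
\E\|x_k-x_*\|_2^2\le\left(1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)^k\|x_0-x_*\|_2^2 .
\]
The proof bounds the expected progress of one step from the least favorable position, and applies this bound $k$ times. However, a random projection also moves the error away from that position. A one-step estimate can therefore be exact for $k=1$ and still miss the exponential rate of the method.

\subsection{Notations}
The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$. We put $\lambda_i:=\sigma_i^2$ and $T_l:=\sum_{i>l}\lambda_i$, so that $T_0=\|A\|_F^2$ and $T_l=0$ for $l\ge n$. Coordinates in $\R^n$ always refer to the basis of right singular vectors of $A$. The operator norm is $\|\cdot\|$, and $\one$ is the all-ones vector. Inequalities between vectors are entrywise. The block size $s$ satisfies $1\le s\le n-1$.

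\subsection{Organization and Contribution}
Section~\ref{sec:bgk} describes the method and the earlier work, and states three results. Theorem~\ref{theor1} improves the best possible one-step rate by an explicit factor, which tends to two for ill-conditioned tails. A larger gain is impossible. Theorem~\ref{theor2} gives matching upper and lower bounds for the whole error curve in terms of the singular values. Theorem~\ref{theor3} treats inconsistent systems. The proofs are in Section~\ref{sec:proofs}. The examples of Section~\ref{sec:examples} show that the multiplier in Theorem~\ref{theor1} and the order of the error in Theorem~\ref{theor2} are optimal.

\section{Block Gaussian Kaczmarz}\label{sec:bgk}

The block Gaussian Kaczmarz (BGK) method belongs to the sketch-and-project family of Gower and Richt\'arik \cite{GowRic}. At each step it draws a new $m\times s$ matrix $S$ with i.i.d.\ standard normal entries and sets
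\begin{equation}\label{iter}
x_{k+1}=x_k+A_S^\dagger S^T(b-Ax_k),\qquad A_S:=S^TA .
\end{equation}
Let $P:=A_S^\dagger A_S$ be the projection onto the row space of the sketch, and let $\mu:=\lambda_{\min}(\E P)$. For a consistent system, the one-step analysis of \cite{GowRic} gives
\begin{equation}\label{onestep}
\E\|x_k-x_*\|_2^2\le(1-\mu)^k\|x_0-x_*\|_2^2 .
\end{equation}
Rebrova and Needell \cite{RebNee} obtained the first explicit rate for general $s$ by proving
\begin{equation}\label{RN}
\mu\ge\frac1{80}\cdot\frac{s\sigma_n^2}{(\sqrt s\|A\|+\|A\|_F)^2}.
\end{equation}
Derezi\'nski and Rebrova \cite[Theorem 3.1]{DerReb} improved this to
\[
\mu\ge\left(1-\frac{4s+8\log(3n)}{n}\right)\frac{s\sigma_n^2}{\mathrm{Err}(A,s-1)},
\]
where $\mathrm{Err}(A,s-1)$ is the expected squared Frobenius error of the randomized SVD with sketch size $s-1$. Extending \cite{DLLM}, they also approximated the full matrix $\E P$ when the stable rank is large compared with $s$. These results concern the first moment of $P$, so the mean square rates they yield stop at \eqref{onestep}.

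It is known that the exact mean squared error obeys a linear recursion involving second moments of $P$. See \cite{AWL} for randomized Kaczmarz and \cite{Ber,ShiSay} for the closely related adaptive filters. The gap between one-step and asymptotic rates, and the resulting benefit of over-relaxation, are studied in \cite{EntBan}. High-dimensional limits of error curves are known for stochastic gradient and single-row methods \cite{PLPP,DABR}, and for sequential ridge regression \cite{ZSY}. Second moments of sketched projections were estimated in \cite{DLNR,DNRY} for the analysis of accelerated methods, with unspecified constants and logarithmic losses in the block size. We are not aware of an earlier result that identifies the long-run rate of BGK for general spectra and block sizes.

\subsection{Main results}
For a consistent system and $x_0\ne x_*$, the limit
\[
\rho:=\lim_{k\to\infty}\big(\E\|x_k-x_*\|_2^2\big)^{1/k}
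\]
exists, does not depend on $x_0$, and satisfies
\begin{equation}\label{window}
(1-\mu)^2\le\rho\le1-\mu
\end{equation}
(see Lemma~\ref{recursion}). Our first result shows that $\rho$ is close to the \emph{lower} end of this interval when the tail of the spectrum is ill-conditioned. For $s\le n-5$ define
\[
T:=\max\left\{T_{2s+3},\ \frac{T_{s+4}}{s}\right\},\qquad \kb:=\frac{T}{n\sigma_n^2}\ \ge\ \frac1n\sum_{i>2s+3}\frac{\sigma_i^2}{\sigma_n^2}.
\]
Thus $\kb$ is a squared, averaged tail condition number, similar to those of \cite{DLNR}.

\begin{theorem}\label{theor1}
Let $Ax_*=b$, let $s\le n-5$, and suppose that $\kb\ge1$. For every $K\in[1,\kb]$, every $x_0$ and every $k\ge0$, the BGK iterates satisfy
\begin{equation}\label{rate1}
\E\|x_k-x_*\|_2^2\le(K+1)\left(1-\frac{2K}{K+1}\,\mu\right)^k\|x_0-x_*\|_2^2 .
\end{equation}
In particular, $\frac{2\kb}{\kb+1}\mu\le1-\rho\le2\mu$. Moreover,
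\begin{equation}\label{mu_explicit}
\mu\ge\max_{0\le l<s}\frac{(s-l)\sigma_n^2}{T_l}\ge\frac{s\sigma_n^2}{\|A\|_F^2}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with one-step bounds]
Estimate \eqref{rate1} contains the exact value of $\mu$. For $K>1$ it is therefore stronger than \emph{every} bound obtained through \eqref{onestep}, as soon as $k\mu>\frac{K+1}{K-1}\log(K+1)$. With $K=\min\{\kb,\log(1/\delta)\}$, the number of steps needed to reduce the mean squared error by a factor $\delta$ is at most
\[
\left(\tfrac12+o(1)\right)\mu^{-1}\log(1/\delta)\qquad\text{as }\kb\to\infty,\ \delta\to0 .
\]
Some prefactor is necessary, since \eqref{onestep} can be an equality for $k=1$. Some condition on the spectrum is also necessary, since $\rho=1-\mu$ when $A^TA=\Id$. Section~\ref{ex:const} shows that the multiplier $2\kb/(\kb+1)$ is sharp.
\end{remark}

The second result describes the error at every iteration. Let $\gamma>0$ be the unique solution of $\sum_i\lambda_i/(\lambda_i+\gamma)=s$, and put
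\[
\pi_i:=\frac{\lambda_i}{\lambda_i+\gamma},\qquad v_i:=\pi_i(1-\pi_i),\qquad V:=\sum_{i=1}^nv_i,\qquad r:=\frac V{\pi_1}.
\]
Let $u_0$ be the vector of squared coordinates of $x_0-x_*$, and define
\[
\Mh:=\diag\big((1-\pi_i)^2\big)+\frac{vv^T}{V},\qquad \Phi_k:=\frac{\one^T\Mh^ku_0}{\one^Tu_0}.
\]
The row sums of $\Mh$ are $1-\pi_i$, so $0<\Phi_k\le1$.

\begin{theorem}\label{theor2}
There is an absolute constant $C$ with the following property. If $Ax_*=b$ and $r\ge C$, then for every $x_0\ne x_*$ and every $k\ge0$ the BGK iterates satisfy
\begin{equation}\label{rate2}
\Phi_k^{\,1+C/r}\le\frac{\E\|x_k-x_*\|_2^2}{\|x_0-x_*\|_2^2}\le\Phi_k^{\,1-C/r}.
\end{equation}
Consequently $\hat\rho^{\,1+C/r}\le\rho\le\hat\rho^{\,1-C/r}$, where $\hat\rho$ is the unique solution larger than $(1-\pi_n)^2$ of
\begin{equation}\label{secular}
\sum_{i=1}^n\frac{v_i^2}{\hat\rho-(1-\pi_i)^2}=V .
\end{equation}
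\end{theorem}

There is no assumption on the condition number. We check in Section~\ref{ex:decay} that
\begin{equation}\label{r_bounds}
r\ge\frac{\|A\|_F^2}{\|A\|^2}-s\qquad\text{and}\qquad r\ge\frac l4\cdot\frac{\sigma_{s+l}}{\sigma_{s-l+1}}\quad\text{for }1\le l\le\min\{s,n-s\}.
\end{equation}
The theorem thus applies both below the stable rank and far above it.

\begin{remark}[Origin of the formula]
The numbers $\pi_i$ are the surrogate for $\E P$ from \cite{DLLM}. The diagonal-plus-rank-one form of $\Mh$ is the one familiar from the bias of ridgeless regression \cite{HMRT,CheMon}. What is added here is an approximation of the second moments that is accurate enough to be iterated indefinitely, however small $\mu$ is.
\end{remark}

\subsection{Remarks on the inconsistent case}
Now let $x_*$ minimize $\|Ax-b\|_2$, and let $z:=Ax_*-b$. The iterates then reach only a neighborhood of $x_*$, whose squared radius is called the convergence horizon. The horizon in \cite{RebNee} contains the factor $\sigma_n^{-4}$. The variance estimate of Goldshlager, Hu and Lin \cite{GHL}, combined with \eqref{onestep}, gives $200\|z\|_2^2/(\mu\sigma_{2s}^2)$ for $6\le s\le n/2$. Both bounds diverge as $\sigma_n\to0$. The horizon below depends only on the sum $T$.

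\begin{theorem}[Inconsistent case]\label{theor3}
Let $s\le n-5$. Let $\mathcal E_k$ be the mean squared error after $k$ steps for the consistent system with the same $A$, $x_*$ and $x_0$, as estimated in Theorems~\ref{theor1} and~\ref{theor2}. Then the BGK iterates for the inconsistent system satisfy
\[
\E\|x_k-x_*\|_2^2\le\mathcal E_k+\frac{n\|z\|_2^2}{T}.
\]
\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

In our coordinates $A=U\Lambda^{1/2}$, where $\Lambda=\diag(\lambda_i)$ and $U^TU=\Id$. Hence $A_S=G\Lambda^{1/2}$, where $G:=S^TU$ has independent standard Gaussian columns $g_1,\dots,g_n\in\R^s$. For an index set $I$ with $|I|\le n-s$ let
\[
B_I:=\Big(\sum_{j\notin I}\lambda_jg_jg_j^T\Big)^{-1},\qquad B:=B_\emptyset,\qquad B_j:=B_{\{j\}},\qquad\tau:=\tr B .
\]
For $j\in I$, the Sherman--Morrison formula reads
\begin{equation}\label{SM}
B_{I\setminus\{j\}}=B_I-\frac{\lambda_jB_Ig_jg_j^TB_I}{1+\lambda_jg_j^TB_Ig_j}.
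\end{equation}
With $N:=A_S^\dagger(A_S^\dagger)^T$ we have
\[
P_{ij}=\sqrt{\lambda_i\lambda_j}\,g_i^TBg_j,\qquad N_{ij}=\sqrt{\lambda_i\lambda_j}\,g_i^TB^2g_j,\qquad\tr N=\tau,\qquad0\preceq N\preceq\tau P .
\]
Finally, put $p_i:=\E P_{ii}$ and $M_{ij}:=\E(\delta_{ij}-P_{ij})^2$. Since $P$ is a projection of rank $s$,
\begin{equation}\label{sums}
\sum_j\E P_{ij}^2=p_i,\qquad\sum_j\E[P_{ii}P_{jj}]=sp_i,\qquad\sum_ip_i=s,\qquad M\one=\one-p .
\end{equation}

\subsection{Proof of Theorem~\ref{theor1}, convergence estimate via the tail condition number}
We need four auxiliary lemmas. The first is a standard reduction to an $n$-dimensional recursion; compare \cite{Ber} for $s=1$.

\begin{lemma}\label{recursion}
We have $\E P=\diag(p)$. For a consistent system, the vector $u_k$ with entries $\E(x_k-x_*)_i^2$ equals $M^ku_0$. The limit $\rho$ is the largest eigenvalue of $M$, and \eqref{window} holds.
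\end{lemma}
\begin{proof}
Let $Q:=\Id-P$, so that $x_{k+1}-x_*=Q(x_k-x_*)$ with $Q$ independent of $x_k$. Changing the signs of columns of $G$ shows that $DQD$ has the law of $Q$ for every diagonal sign matrix $D$. So $\E Q_{jl}=0$ and $\E[Q_{ij}Q_{il}]=0$ whenever $j\ne l$. This gives the first two claims.

The range of $P$ has full support among $s$-dimensional subspaces, so all $p_i$ and all entries of the symmetric matrix $M$ are positive. By Perron's theorem, $(\one^TM^ku_0)^{1/k}$ tends to the largest eigenvalue of $M$. This eigenvalue is at most the largest row sum $1-\mu$, and at least $M_{ii}\ge(1-p_i)^2$ for every $i$.
\end{proof}

The second lemma expresses invariance under a rotation of two columns. It will also be used for Theorem~\ref{theor2}.

\begin{lemma}\label{rotation}
Take finitely many independent standard Gaussian vectors $g_l\in\R^s$ with weights $\lambda_l\ge0$, and set $H_{ab}:=g_a^T(\sum_l\lambda_lg_lg_l^T)^{-1}g_b$. Fix $i\ne j$, and assume that at least $s$ of the other weights are positive. Let a dot denote the derivative at $\theta=0$ along
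\[
(g_i,g_j)\mapsto(g_i\cos\theta+g_j\sin\theta,\ g_j\cos\theta-g_i\sin\theta).
\]
Then
\[
\dot H_{ij}=H_{jj}-H_{ii}-(\lambda_i-\lambda_j)(H_{ii}H_{jj}+H_{ij}^2),\qquad\dot H_{ii}=2H_{ij}\big(1-(\lambda_i-\lambda_j)H_{ii}\big).
\]
If a function $F$ is smooth along almost every orbit and $\dot F$ is integrable, then $\E\dot F=0$.
\end{lemma}
\begin{proof}
The derivative of $\sum_l\lambda_lg_lg_l^T$ is $(\lambda_i-\lambda_j)(g_ig_j^T+g_jg_i^T)$, and the formulas follow by the product rule. The integral of $\dot F$ over a full orbit is zero, and the rotations preserve the Gaussian law. Fubini's theorem gives the last claim.
\end{proof}

\begin{lemma}\label{identities}
Let $s\le n-2$. For all $i$, and for all $j\ne i$ in \eqref{id1},
\begin{gather}
\lambda_ip_j-\lambda_jp_i=(\lambda_i-\lambda_j)\E[P_{ij}^2+P_{ii}P_{jj}],\label{id1}\\
\sum_j\frac{\E P_{ij}^2}{\lambda_j}=(n-s-1)\E N_{ii},\qquad\sum_j\frac{\E[P_{ii}P_{jj}]}{\lambda_j}=(n-s-1)\E[\tau P_{ii}].\label{id2}
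\end{gather}
\end{lemma}
\begin{proof}
For \eqref{id1}, apply Lemma~\ref{rotation} to $F=\lambda_i\lambda_jH_{ij}$, whose derivative is bounded.

For \eqref{id2}, write $G=\Gamma^{1/2}R$ with $\Gamma=GG^T$ and $RR^T=\Id$. The Wishart matrix $\Gamma$ is independent of $R$, and $\E\Gamma^{-1}=\Id/(n-s-1)$; see \cite[Chapter 3]{Mui}. With $L:=\Lambda^{1/2}R^T(R\Lambda R^T)^{-1}$ we have
\[
P=LR\Lambda^{1/2},\qquad N=L\Gamma^{-1}L^T,\qquad P\Lambda^{-1}P=LL^T .
\]
So $P$ is a function of $R$, and $(n-s-1)\E[N\mid R]=P\Lambda^{-1}P$. The expectation of the $(i,i)$ entry gives the first identity. For the second, take the trace, multiply by $P_{ii}$ and take expectations.
\end{proof}

The next lemma says that no single term dominates the sums in \eqref{id2}.

\begin{lemma}\label{termwise}
Let $s\le n-2$ and $j\ne i$. Then
\begin{align*}
&\text{\rm(a)}\ \ \E P_{ij}^2\le\lambda_j\E N_{ii},&&\text{\rm(b)}\ \ \E P_{ii}^2\le(s+2)\lambda_i\E N_{ii},\\
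&\text{\rm(c)}\ \ \E[P_{ii}P_{jj}]\le\lambda_j\E[\tau P_{ii}],&&\text{\rm(d)}\ \ \E P_{ii}^2\le3\lambda_i\E[\tau P_{ii}].
\end{align*}
\end{lemma}
\begin{proof}
Let $y:=\sqrt{\lambda_i}Bg_i$. Then $N_{ii}=\|y\|_2^2$ and $P_{il}=\sqrt{\lambda_l}\,g_l^Ty$ for all $l$. In (a) and (b) we use that an increasing and a decreasing function of one random variable have nonpositive covariance.

(a) Condition on all columns except $g_j$. Choose an orthonormal basis of $\R^s$ in which $\lambda_jB_j=\diag(c_a)$, and let $\zeta_a$ be the coordinates of $g_j$. Put $w:=\sqrt{\lambda_i}B_jg_i$ and $D:=1+\sum_ac_a\zeta_a^2$. By \eqref{SM},
\[
g_j^Ty=\frac{\sum_aw_a\zeta_a}{D},\qquad y_a=w_a\frac{D-c_a\zeta_a^2}{D}-\frac{c_a\zeta_a}{D}\sum_{b\ne a}w_b\zeta_b .
\]
The last term has mean zero over the signs of the $\zeta_b$, and $D-c_a\zeta_a^2\ge1$. Hence, conditionally,
\[
\E(g_j^Ty)^2=\sum_aw_a^2\E[\zeta_a^2D^{-2}]\le\sum_aw_a^2\E D^{-2}\le\sum_a\E y_a^2 .
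\]

(b) Let $\eta:=\|g_i\|_2^2\sim\chi_s^2$, so that $P_{ii}^2\le\lambda_i\eta N_{ii}$. Condition on the direction of $g_i$ and on the other columns. By \eqref{SM},
\[
N_{ii}=\frac{\lambda_ig_i^TB_i^2g_i}{(1+\lambda_ig_i^TB_ig_i)^2}=\eta\,\varphi(\eta)
\]
with $\varphi$ decreasing. If $\eta'\sim\chi^2_{s+2}$, then $\E[\eta f(\eta)]=s\E f(\eta')$ for all $f\ge0$. Therefore
\[
\E[\eta^2\varphi(\eta)]=s\E[\eta'\varphi(\eta')]\le s(s+2)\E\varphi(\eta')=(s+2)\E[\eta\varphi(\eta)].
\]

(c), (d) Here we allow $j=i$. As a function of $g_j$, the vector field $Bg_j$ has divergence $\tau-\tau P_{jj}-N_{jj}$. The derivative of $P_{ii}$ along this field is $2\delta_{ij}N_{ii}-2P_{ij}N_{ij}$. Given the other columns, all these functions are smooth and of polynomial growth. Gaussian integration by parts applied to $\E[g_j^T(P_{ii}Bg_j)]$ gives
\[
\frac{\E[P_{ii}P_{jj}]}{\lambda_j}=\E[\tau P_{ii}+2\delta_{ij}N_{ii}]-\E[\tau P_{ii}P_{jj}+P_{ii}N_{jj}+2P_{ij}N_{ij}].
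\]
Every term is bounded by a multiple of the integrable variable $\tau$. Since $P$ and $N$ are positive semidefinite and $N_{ii}\le\tau P_{ii}$,
\[
2|P_{ij}N_{ij}|\le N_{ii}P_{jj}+P_{ii}N_{jj}\le\tau P_{ii}P_{jj}+P_{ii}N_{jj}.
\]
So the last expectation is nonnegative. This proves (c). Using $N_{ii}\le\tau P_{ii}$ once more proves (d).
\end{proof}

These lemmas combine into the following second moment estimate.

\begin{proposition}\label{main1}
Let $s\le n-5$. For every $i$,
\begin{gather}
\E N_{ii}\le\frac{p_i}{T},\label{N_bound}\\
\frac{\lambda_n}{\lambda_i}\le\frac{p_n}{p_i}\le\frac{\lambda_n}{\lambda_i}+\Big(1-\frac{\lambda_n}{\lambda_i}\Big)\frac{s+1}{n\kb},\label{p_ratio}\\
\sum_j\frac{p_n}{p_j}\E P_{ij}^2\le\frac{p_i}{\kb}.\label{nu_bound}
\end{gather}
\end{proposition}
\begin{proof}
If numbers $t_1,\dots,t_n\in[0,t]$ have sum at least $(n-l)t$, then $\sum_j\lambda_jt_j\ge tT_l$. Indeed, the weighted sum is smallest when the mass is placed on the last indices. We use this twice, each time with $t_i=0$.

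First take $t=\E N_{ii}$ and $t_j=\E P_{ij}^2/\lambda_j$ for $j\ne i$. By \eqref{id2} and Lemma~\ref{termwise}(a),(b), we can take $l=2s+3$. Next take $t=\E[\tau P_{ii}]$ and $t_j=\E[P_{ii}P_{jj}]/\lambda_j$ for $j\ne i$. By \eqref{id2} and Lemma~\ref{termwise}(c),(d), we can take $l=s+4$. In view of \eqref{sums}, we obtain
\[
T_{2s+3}\E N_{ii}\le p_i,\qquad T_{s+4}\E[\tau P_{ii}]\le sp_i .
\]
Since $N_{ii}\le\tau P_{ii}$, these two bounds imply \eqref{N_bound}. Since $T\le T_{s+4}$, the second also gives $\E[\tau P_{ii}]\le sp_i/T$.

For $i\ne n$, Lemma~\ref{termwise}(a),(c) now yields
\[
0\le\E[P_{in}^2+P_{ii}P_{nn}]\le\frac{(s+1)\lambda_np_i}{T}=\frac{s+1}{n\kb}\,p_i .
\]
Substituting this into \eqref{id1} with $j=n$ and dividing by $\lambda_ip_i$ gives \eqref{p_ratio}. For $i=n$ that statement is trivial.

Finally, by \eqref{p_ratio}, \eqref{id2} and \eqref{N_bound},
\[
\sum_j\frac{p_n}{p_j}\E P_{ij}^2\le\lambda_n(n-s-1)\E N_{ii}+\frac{s+1}{n\kb}p_i\le\frac{(n-s-1)+(s+1)}{n\kb}\,p_i=\frac{p_i}{\kb}.\qedhere
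\]
\end{proof}

{\bfseries Proof of Theorem~\ref{theor1}.}
As $\kb\ge1$, the upper bound in \eqref{p_ratio} is at most one. So $\mu=p_n$. We measure the error with the weights
\[
h_i:=\frac{\mu}{p_i}+\frac1K\in\Big[\frac1K,\frac{K+1}{K}\Big].
\]
Since $M_{ij}=\delta_{ij}(1-2p_i)+\E P_{ij}^2$, relations \eqref{sums} and \eqref{nu_bound} give
\[
h_i-(Mh)_i=2p_ih_i-\sum_jh_j\E P_{ij}^2\ge2\mu+\frac{2p_i}K-\frac{p_i}{\kb}-\frac{p_i}K\ge2\mu\ge\frac{2K\mu}{K+1}h_i .
\]
The matrix $M$ is symmetric and has nonnegative entries. By Lemma~\ref{recursion},
\[
\frac1K\one^Tu_k\le h^TM^ku_0\le\Big(1-\frac{2K\mu}{K+1}\Big)^kh^Tu_0\le\frac{K+1}{K}\Big(1-\frac{2K\mu}{K+1}\Big)^k\one^Tu_0 .
\]
This is \eqref{rate1}. The bounds on $1-\rho$ follow from the case $K=\kb$ and from \eqref{window}.

The lower bound in \eqref{p_ratio} says that $p_i\le\mu\lambda_i/\lambda_n$. Hence $s=\sum_ip_i\le l+\mu T_l/\lambda_n$, which is \eqref{mu_explicit}. \qed

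\begin{remark}
Norms weighted by $(\E P)^{-1}$ come from the analysis of accelerated sketch-and-project \cite{Tu,GHRS}. There they appear together with the parameter $\nu$, the least number such that $\E[P(\E P)^{-1}P]\preceq\nu\E P$. In this language, \eqref{nu_bound} implies $\mu\nu\le1/\kb$ for all $A$ and all $s\le n-5$.
\end{remark}

\subsection{Proof of Theorem~\ref{theor2}, two-sided estimate via the effective rank}
Rescaling the system does not change the iterates, so we assume that $\gamma=1$. Then $\lambda_i=\pi_i/(1-\pi_i)$. Put $\eps:=1/r=\pi_1/V$, and assume from now on that $r\ge3$. We have
\[
s\ge V,\qquad n-s=\sum_i(1-\pi_i)\ge r\ge V,\qquad V\ge\tfrac12,
\]
where the last bound follows from $V\ge s(1-\pi_1)\ge1-V/r$.

In the two auxiliary lemmas below, $I$ is a set of at most two indices, $g_0$ is an additional independent standard Gaussian vector, and
\[
X:=g_0^TB_Ig_0,\qquad d_I(x):=\sum_{j\notin I}\frac{\lambda_jx}{1+\lambda_jx}.
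\]

\begin{lemma}\label{moment_identity}
For every integer $t$ with $-s<2t<n-s-1$, the moment $\E X^t$ is finite and
\[
\E[d_I(X)X^t]\le(s+2t)\E X^t\le\E[(d_I(X)+1)X^t].
\]
\end{lemma}
\begin{proof}
The variable $X$ lies between two positive multiples of $g_0^T(\sum_{j\notin I}g_jg_j^T)^{-1}g_0$. The latter is a ratio of independent $\chi_s^2$ and $\chi^2_{n-|I|-s+1}$ variables \cite[Chapter 3]{Mui}. This gives finiteness.

Apply Lemma~\ref{rotation} to the columns outside $I$ together with $g_0$, which gets the weight $\lambda_0=0$. Thus $H_{ab}=g_a^TB_Ig_b$ and $X=H_{00}$. For $j\notin I$ put $\omega_j:=\lambda_jH_{0j}^2/X$. By the definition of $B_I$,
\[
\sum_{j\notin I}\omega_j=1,\qquad\sum_{j\notin I}\lambda_jH_{jj}=s .
\]
The rotation of the pair $(g_0,g_j)$ gives
\[
\dot X=2H_{0j}(1+\lambda_jX),\qquad\dot H_{0j}=H_{jj}(1+\lambda_jX)-X+\lambda_jH_{0j}^2 .
\]
For $F:=\lambda_jH_{0j}X^t/(1+\lambda_jX)$ it follows that
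\[
\dot F=X^t\Big[\lambda_jH_{jj}+2t\omega_j-(1+\omega_j)\frac{\lambda_jX}{1+\lambda_jX}\Big].
\]
The bracket is bounded, so $\dot F$ is integrable. If $t<0$, then $s\ge3$, so $X$ does not vanish on almost every orbit. Thus $\E\dot F=0$ in all cases. Summing over $j\notin I$ gives
\[
(s+2t)\E X^t=\E[(d_I(X)+\vartheta)X^t],\qquad\vartheta:=\sum_{j\notin I}\omega_j\frac{\lambda_jX}{1+\lambda_jX}\in[0,1].\qedhere
\]
\end{proof}

We write $Z=O_*(a)$ if for every integer $q\ge1$ there is a constant $C_q$, depending only on $q$, such that $\|Z\|_{L^q}\le C_qa$ whenever $r\ge C_q$. By H\"older's inequality, such estimates can be multiplied. The usual notation $O(\cdot)$ hides absolute constants and assumes that $r$ exceeds an absolute constant.

\begin{lemma}\label{moments}
The variables $X$, $\tr B_I$ and $(1+\pi_j(X-1))^{-1}$, for any $j$, are $O_*(1)$. Moreover,
\[
X-1=O_*(V^{-1/2}),\qquad\|B_I\|=O_*(V^{-1}).
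\]
\end{lemma}
\begin{proof}
Fix $q$. Since $\tr B_I=\E[X\mid B_I]$, the bound for the trace follows from the bound for $X$.

\emph{Case 1: $V\ge64q$.} For $x>0$ we have
\[
d_\emptyset(x)-s=\sum_j\frac{v_j(x-1)}{1+\pi_j(x-1)},
\]
and each denominator lies between $1$ and $x$. As $d_\emptyset-2\le d_I\le d_\emptyset$, we get
\[
s-2+V(1-1/x)\le d_I(x)\le s+V(x-1).
\]
For integers $1\le t\le V/8$, Lemma~\ref{moment_identity} applies to both $t$ and $-t$. It gives
\[
(V-2-2t)\E X^t\le V\E X^{t-1},\qquad(V-1-2t)\E X^{-t}\le V\E X^{-(t-1)}.
\]
Iterating these inequalities, we obtain
\begin{equation}\label{X_moments}
\E X^{\pm t}\le(1-4t/V)^{-t}\le\min\{2^t,\ e^{8t^2/V}\}.
\end{equation}
In particular, $X$ and $1/X$ have $L^{2q}$ norms at most $2$. As $1+\pi_j(X-1)\ge\min\{1,X\}$, this proves the first sentence of the lemma.

With $t=\lfloor\sqrt V\rfloor$, estimate \eqref{X_moments} gives $\E e^{t|\log X|}\le2e^8$. Hence $\|\log X\|_{L^{2q}}\le C_qV^{-1/2}$. The bound for $X-1$ follows from $|X-1|\le(1+X)|\log X|$.

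Finally, $X\ge\|B_I\|\zeta^2$, where $\zeta$ is the component of $g_0$ along a top eigenvector of $B_I$. It is standard normal and independent of $B_I$, and $\E\zeta^{2t}\ge t!\ge(t/e)^t$. With $t=\lfloor V/8\rfloor\ge q$, estimate \eqref{X_moments} shows that the $L^t$ norm of $\|B_I\|$ is at most $2e/t\le32e/V$.

\emph{Case 2: $V<64q$.} Let $a:=8(1+2q)$ and assume $r\ge64qa$. Then $\pi_1=V/r\le1/a$. Since $\lambda_j\ge\pi_j$,
\[
d_I(a)\ge\sum_{j\notin I}\frac{a\pi_j}{1+a\pi_j}\ge\frac a2(s-2\pi_1)\ge\frac{as}4\ge2(s+2q).
\]
The function $d_I$ is increasing, so Lemma~\ref{moment_identity} with $t=q$ gives
\[
\E X^q\ge2\E[X^q;\,X>a]\ge2(\E X^q-a^q).
\]
Hence $\E X^q\le2a^q$. All the claims follow, because $V<64q$, $\|B_I\|\le\tr B_I$ and $1+\pi_j(X-1)\ge1/2$.
\end{proof}

We can now compare $M$ with $\Mh$ entry by entry. The argument is a leave-two-out expansion, as is common in random matrix theory. Its unknown coefficients are determined by the exact sums \eqref{sums}.

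\begin{proposition}\label{main2}
For all $i\ne j$,
\[
p_i=\pi_i+O(\eps v_i),\qquad M_{ii}=\Mh_{ii}\big(1+O(\eps\pi_i)\big),\qquad M_{ij}=\Mh_{ij}\big(1+O(\eps)\big).
\]
\end{proposition}
\begin{proof}
For $j\in I$, the variable $X':=g_j^TB_Ig_j$ has the law of $X$. By \eqref{SM} and Lemma~\ref{moments}, the matrix $B_I-B_{I\setminus\{j\}}$ is positive semidefinite with trace at most
\[
\|B_I\|\frac{\pi_jX'}{1+\pi_j(X'-1)}=O_*(\eps).
\]
Using this at most twice, we find for $|I|\le2$ that
\begin{equation}\label{removal}
\tr B_I-\tau=O_*(\eps),\qquad0\le\tr B_I^2-\tr B^2\le2\|B_I\|\tr(B_I-B)=O_*(\eps/V).
\end{equation}
We will also use the identities
\begin{equation}\label{taylor}
\frac1D=1-(D-1)+\frac{(D-1)^2}{D},\qquad\frac1{D^2}=1-2(D-1)+(D-1)^2\Big(\frac2D+\frac1{D^2}\Big).
\end{equation}

\emph{Diagonal entries.} Let $\xi_i:=g_i^TB_ig_i-1$ and $D_i:=1+\pi_i\xi_i$. By \eqref{SM}, $1-P_{ii}=(1-\pi_i)/D_i$. Lemma~\ref{moments} gives $1/D_i=O_*(1)$ and $(D_i-1)^2=O_*(\eps\pi_i)$. So, by \eqref{taylor},
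\[
p_i=\pi_i+v_i\big(\E\xi_i+O(\eps)\big),\qquad M_{ii}=(1-\pi_i)^2\big(1-2\pi_i\E\xi_i+O(\eps\pi_i)\big).
\]
By \eqref{removal}, $\E\xi_i=\E\tau-1+O(\eps)$. Since $\sum_ip_i=s=\sum_i\pi_i$, summing the first relation gives $\E\tau-1=O(\eps)$. Thus $\E\xi_i=O(\eps)$. As $\Mh_{ii}=(1-\pi_i)^2(1+\pi_i^2/V)$, the first two claims follow. We also get
\begin{equation}\label{rowsum}
\sum_{j\ne i}M_{ij}=1-p_i-M_{ii}=v_i\big(1+O(\eps)\big).
\end{equation}

\emph{Off-diagonal entries.} Let $I=\{i,j\}$, and set
\[
\xi:=g_i^TB_Ig_i-1,\qquad\xi':=g_j^TB_Ig_j-1,\qquad Y:=g_i^TB_Ig_j .
\]
By the Woodbury formula, the $I\times I$ block of $\Id-P$ is the inverse of the $2\times2$ matrix with entries $\delta_{ab}+\sqrt{\lambda_a\lambda_b}\,g_a^TB_Ig_b$. Hence
\[
P_{ij}^2=\frac{v_iv_jY^2}{D^2},\qquad D:=(1+\pi_i\xi)(1+\pi_j\xi')-\pi_i\pi_jY^2 .
\]
By \eqref{SM}, $D=D_i(1+\pi_j\xi')$, so $1/D=O_*(1)$.

Given $g_i$ and $B_I$, the variable $Y$ is centered normal with variance at most $\|B_I\|(1+\xi)$. Thus $\xi$, $\xi'$ and $Y$ are all $O_*(V^{-1/2})$. Now \eqref{taylor} yields
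\[
D^{-2}=1-2\pi_i\xi-2\pi_j\xi'+O_*(\eps).
\]
Conditionally on $B_I$, the mean of $Y^2$ is $\tr B_I^2$. The means of $Y^2\xi$ and $Y^2\xi'$ both equal $(\tr B_I-1)\tr B_I^2+2\tr B_I^3$. By Lemma~\ref{moments}, $\tr B_I^2=O_*(1/V)$ and $\pi_1\tr B_I^3=O_*(\eps/V)$. Replacing $B_I$ by $B$ with the help of \eqref{removal}, we obtain
\begin{equation}\label{additive}
\frac{M_{ij}}{v_iv_j}=a_i+a_j+O(\eps/V),\qquad a_i:=\tfrac12\E\tr B^2-2\pi_i\E[(\tau-1)\tr B^2].
\end{equation}

Note that $a_i=O(1/V)$, so $v_ia_i=O(\eps)$. Substituting \eqref{additive} into \eqref{rowsum} therefore gives
\[
Va_i+\sum_{j=1}^nv_ja_j=1+O(\eps)\qquad\text{for every }i .
\]
Averaging over $i$ with the weights $v_i/V$ shows that $\sum_jv_ja_j=\frac12+O(\eps)$. Hence $Va_i=\frac12+O(\eps)$ for every $i$, and \eqref{additive} becomes the third claim.
\end{proof}

{\bfseries Proof of Theorem~\ref{theor2}.}
By Proposition~\ref{main2}, there is an absolute constant $C_0$ such that, with $\delta:=C_0\eps$,
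\[
|\log(M_{ii}/\Mh_{ii})|\le\delta\pi_i,\qquad|\log(M_{ij}/\Mh_{ij})|\le\delta\quad(i\ne j).
\]
We may assume that $t_0:=1/(3\delta)\ge1$. Following the log-convexity argument of Kingman \cite{Kin}, define for real $t$
\[
M(t)_{ij}:=\Mh_{ij}\big(M_{ij}/\Mh_{ij}\big)^t,\qquad f(t):=\log\frac{\one^TM(t)^ku_0}{\one^Tu_0}.
\]
The function $f$ is the logarithm of a nonnegative combination of exponentials, so it is convex. Also $e^{f(0)}=\Phi_k$, and by Lemma~\ref{recursion} the middle term of \eqref{rate2} is $e^{f(1)}$.

The off-diagonal entries in the $i$-th row of $\Mh$ sum to at most $v_i\le\pi_i$. So the $i$-th row sum of $M(\pm t_0)$ is at most
\[
1-\pi_i+(e^{\pi_i/3}-1)+(e^{1/3}-1)\pi_i\le1-\pi_i+2(e^{1/3}-1)\pi_i\le1 .
\]
Hence $f(\pm t_0)\le0$ for every $k$. Convexity on $[0,t_0]$ and on $[-t_0,1]$ gives
\[
(1+3\delta)f(0)\le f(1)\le(1-3\delta)f(0),
\]
which is \eqref{rate2}.

The left side of \eqref{secular} decreases from $+\infty$ to $0$ on $((1-\pi_n)^2,\infty)$, so $\hat\rho$ is well defined. The positive vector with entries $v_i/(\hat\rho-(1-\pi_i)^2)$ is an eigenvector of $\Mh$ with eigenvalue $\hat\rho$. By Perron's theorem $\Phi_k^{1/k}\to\hat\rho$, and the bounds on $\rho$ follow. \qed

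\subsection{Proof of Theorem~\ref{theor3} for inconsistent systems}
Since $b=Ax_*-z$, iteration \eqref{iter} gives
\[
x_{k+1}-x_*=(\Id-P)(x_k-x_*)-A_S^\dagger S^Tz .
\]
The residual $z$ is orthogonal to the range of $A$. So, as in \cite{RebNee}, the vector $S^Tz$ is independent of $G$. It is centered normal with covariance $\|z\|_2^2\Id$. The cross terms therefore vanish, and by \eqref{N_bound} and \eqref{sums},
\[
u_{k+1}=Mu_k+\|z\|_2^2\,(\E N_{ii})_{i=1}^n\le Mu_k+\frac{\|z\|_2^2}{T}(\Id-M)\one .
\]
As $M$ has nonnegative entries, we can iterate this inequality. The sum telescopes to
\[
u_k\le M^ku_0+\frac{\|z\|_2^2}{T}(\one-M^k\one)\le M^ku_0+\frac{\|z\|_2^2}{T}\one .
\]
Summing the coordinates proves the theorem, because $\mathcal E_k=\one^TM^ku_0$. \qed

\section{Examples}\label{sec:examples}

\subsection{Dependence on the spectrum and the block size}\label{ex:decay}
We first verify \eqref{r_bounds}. Since $\pi_i/\pi_1\ge\lambda_i/\lambda_1$, we have $r\ge\sum_i(\lambda_i/\lambda_1)(1-\pi_i)\ge T_0/\lambda_1-s$.

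For the second bound, let $a:=\sum_{i\le s}(1-\pi_i)=\sum_{i>s}\pi_i$. Then $V\ge a/2$: use the indices $i\le s$ if $\pi_s\ge1/2$, and the indices $i>s$ otherwise. Put $\theta:=\sigma_{s+l}/\sigma_{s-l+1}\le1$. The product of $\gamma/\lambda_{s-l+1}$ and $\lambda_{s+l}/\gamma$ is $\theta^2$, so one of these ratios is at least $\theta$. Hence
\[
a\ge l\max\{1-\pi_{s-l+1},\ \pi_{s+l}\}\ge l\theta/2,
\]
and $r\ge V\ge l\theta/4$.

For polynomial decay, $\lambda_i=i^{-\alpha}$ with $\alpha>1$, we get
\[
\kb\ge\frac12\Big(\frac n{4s+6}\Big)^{\alpha-1}\quad\text{if }4s+6\le n,\qquad r\ge\frac{3^{-\alpha/2}s}{8}\quad\text{if }2s\le n .
\]
The first bound keeps the indices $2s+3<i\le4s+6$ in $T$. The second is \eqref{r_bounds} with $l=\lceil s/2\rceil$. So $1-\rho\sim2\mu$ whenever $s=o(n)$, and $\log\rho\sim\log\hat\rho$ whenever $s\to\infty$ with $s\le n/2$.

For geometric decay, $\lambda_i=\alpha^{-i}$ with $\alpha>1$, we have $\kb\ge\alpha^{n-s-5}/(ns)$. So $1-\rho\sim2\mu$ as $n\to\infty$, uniformly over $s\le n-3\log_\alpha n$.

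\emph{For both types of decay, the exact one-step bound underestimates the long-run speed by a factor tending to two, over a wide range of block sizes.}

\subsection{Optimality of the multiplier in Theorem~\ref{theor1}}\label{ex:const}
Fix $s$ and $K>1$, and let $n\to\infty$. With $l:=\lfloor\sqrt n\rfloor$, take $\lambda_i=(K-1)n/l$ for $i\le l$ and $\lambda_i=1$ for $i>l$. Then $\kb\to K$, and $r\to\infty$ by \eqref{r_bounds}.

Since $\pi_1\le s/r\to0$, we have $\pi_i\sim\lambda_i/\gamma$ uniformly in $i$, and so $\gamma\sim Kn/s$. It follows that
\[
V\to s,\qquad n\pi_n\to\frac sK,\qquad l\pi_1\to\frac{s(K-1)}K,\qquad\frac{\pi_n}{\pi_1}\to0 .
\]
For fixed $c\in(0,2)$, the left side of \eqref{secular} at the point $1-c\pi_n$ therefore tends to
\[
\frac sK\Big(\frac{K-1}2+\frac1{2-c}\Big).
\]
This limit is strictly increasing in $c$, and it equals $s$ at $c=2K/(K+1)$. Hence $(1-\hat\rho)/\pi_n\to2K/(K+1)$. Theorem~\ref{theor2} gives $1-\rho\sim1-\hat\rho$, and Proposition~\ref{main2} gives $\mu\sim\pi_n$. We conclude that
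\[
\frac{1-\rho}{\mu}\to\frac{2K}{K+1}.
\]

\emph{For every block size, $2\kb/(\kb+1)$ is the largest continuous function of $\kb\ge1$ that bounds $(1-\rho)/\mu$ from below for all matrices.}

\subsection{Optimality of the error in Theorem~\ref{theor2}}
Fix $n\ge s+3$, let $\lambda_1=\dots=\lambda_{n-1}=1$, and let $\lambda_n\to0$. Then $\gamma\to(n-s-1)/s$ and $r\to r_0:=n-s-1$, so $\pi_n/\lambda_n\to s/r_0$. On the other hand, by \eqref{SM} and monotone convergence,
\[
\frac{p_n}{\lambda_n}\to\E\tr B_n=\frac s{r_0-1}.
\]
Take $k=1$, and let $x_0-x_*$ be the last singular vector. The logarithm of the middle term of \eqref{rate2}, divided by $\log\Phi_1$, equals
\[
\frac{\log(1-p_n)}{\log(1-\pi_n)}\to1+\frac1{r_0-1}.
\]

\emph{The term $C/r$ in \eqref{rate2} cannot be replaced by $o(1/r)$.}

\section{Conclusions and future directions}
The long-run rate of BGK is not the one given by the smallest eigenvalue of the expected projection. Theorem~\ref{theor1} improves that rate by the sharp factor $2\kb/(\kb+1)$. In explicit form, it replaces the rate \eqref{RN} of \cite{RebNee} by
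\[
\frac{2\kb}{\kb+1}\,\max_{0\le l<s}\frac{(s-l)\sigma_n^2}{\sum_{i>l}\sigma_i^2}\qquad\text{whenever }\kb\ge1 .
\]
Theorem~\ref{theor2} determines the exponent of the error at every iteration when $r$ is large. Theorem~\ref{theor3} shows that a few small singular values slow the method down without inflating its horizon.

Several questions remain. When both $\kb$ and $r$ are bounded, our results locate $1-\rho$ only within a constant factor, which is at most two. We have not computed the constant in Theorem~\ref{theor2}. Our lower bounds concern the mean squared error, and the almost sure rate could be faster. Finally, the proofs use rotation invariance, and it would be useful to extend them to sparse sketches, which are much cheaper to apply.

\begin{thebibliography}{99}
\bibitem{AWL} A. Agaskar, C. Wang, and Y. M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. In \emph{IEEE GlobalSIP}, 2014.
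\bibitem{Ber} N. J. Bershad. Analysis of the normalized LMS algorithm with Gaussian inputs. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 34, 1986.
\bibitem{CheMon} C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
\bibitem{DABR} C. De Sa, T. D. Ahle, Y. Bulatov, and C. R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
\bibitem{DLNR} M. Derezi\'nski, D. LeJeune, D. Needell, and E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv:2405.05818.
\bibitem{DLLM} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.
\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.
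\bibitem{DerReb} M. Derezi\'nski and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
\bibitem{EntBan} A. Entezari and A. Banerjee. Preprint on asymptotic rates and relaxation in randomized iterative methods, 2025 (cited from memory).
\bibitem{GHL} G. Goldshlager, J. Hu, and L. Lin. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882.
\bibitem{GHRS} R. M. Gower, F. Hanzely, P. Richt\'arik, and S. U. Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. In \emph{NeurIPS}, 2018.
\bibitem{GowRic} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem{HMRT} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.
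\bibitem{Kaz} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35, 1937.
\bibitem{Kin} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.}, 12, 1961.
\bibitem{Mui} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{PLPP} C. Paquette, K. Lee, F. Pedregosa, and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. In \emph{COLT}, 2021.
\bibitem{RebNee} E. Rebrova and D. Needell. On block Gaussian sketching for the Kaczmarz method. \emph{BIT Numer. Math.}, 61, 2021. arXiv:1905.08894.
\bibitem{ShiSay} H.-C. Shin and A. H. Sayed. Mean-square performance of a family of affine projection algorithms. \emph{IEEE Trans. Signal Process.}, 52, 2004.
\bibitem{StrVer} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
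\bibitem{Tu} S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss--Seidel. arXiv:1701.03863.
\bibitem{ZSY} Y. Zhao, W. Su, and Y. Yang. High-dimensional asymptotics of generalization performance in continual ridge regression. arXiv:2508.15494.
\end{thebibliography}

\end{document}
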